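# How Reconstruction Advantage Composes: Bounds Tight up to Constants for Perfect Reconstruction under Every Finite Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstruction advantage (RAD) measures how much a person's participation helps an attacker who has a given prior and given auxiliary knowledge. Guerra-Balboa, Sauer, Arcolezi and Strufe computed its exact value for one release, but left that bound without a composition rule. We ask how large RAD can become over several releases whose individual values sum to at most $s$.

For perfect reconstruction of the whole record on a finite domain, we answer this for every prior, auxiliary function and budget $s$, up to universal constant factors in the budget and in the risk. The result covers adaptive and non-adaptive composition, with no restriction on the number of releases or their privacy parameters. Adding up RAD values can be badly wrong: on a suitable prior over $m$ records, two releases of risk $O(1/m)$ have constant risk together. For arbitrary error functions on finite domains we prove a dichotomy. Either RAD composes linearly, or some mechanism of zero risk has positive risk when run twice.

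## 1. Introduction

The noise of a differentially private (DP) mechanism [2] is increasingly chosen with a concrete attack in mind [3–6]. Guerra-Balboa et al. [1] give this practice an exact basis. Their metric, *reconstruction advantage* (RAD), compares an attack's success on a participant with its success on a fresh record. They derive the largest RAD of any known mechanism, for any prior and any target-specific auxiliary knowledge, and exhibit an attack that attains it.

Most records take part in more than one release. In the summary of results in [1, Table 1], the exact bound is the only one marked as lacking composition. The others compose through total variation, $f$-DP or $(\varepsilon,\delta)$-DP. These quantities describe the worst pair of records, so the precision gained by the exact bound is lost as soon as a second release is planned.

We determine how far this can be repaired. Suppose that each release has been certified with the exact bound and that the certified values sum to at most $s$. The largest possible RAD of the whole transcript is then the best guarantee that any rule based on this total can give.

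For perfect reconstruction, two effects govern this quantity. The first is *identification*: successive releases eliminate candidates until one remains. The second is *baseline drift*, which comes from the subtracted term in RAD. Correlations among releases change the marginal law of the transcript. This creates advantage against records that no single release exposes at all. We show that these two effects account for the worst case under every finite prior.

Our contributions, all for finite domains and output spaces, are the following.

- For perfect reconstruction of the whole record, we define an explicit function $\Psi$ of the prior, the auxiliary function and the budget, in an adaptive and a non-adaptive version. Budget $s$ gives RAD at most $6\Psi(s)$, while the worst case at budget $9s$ is at least $\Psi(s)/25$ (Theorem 4.7).
- In the same setting, we find the best linear rule for non-adaptive releases up to a universal constant (Corollary 6.1). For adaptive releases we find its exact limit when the auxiliary value is uniform on a growing set and independent of the secret (Proposition 6.2).
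- For every error function, we give an algebraic criterion that decides whether RAD composes linearly or fails to compose even at budget zero (Theorem 5.1). Failure occurs in an experimental setting of [1], and for attribute inference with an independent non-uniform attribute.

The lower bounds hold for pure DP mechanisms. Except where stated, we do not control their $\varepsilon$.

## 2. Background

This section fixes the notation and recalls the exact single-release bound.

### 2.1. Differential Privacy

Records lie in a finite set $\mathcal Z$ with $|\mathcal Z|\ge2$ and follow a prior $\pi$ of full support. As in [1, 3], the attacker knows all records except the target. We fix those records, so a mechanism $\mathcal M$ is a kernel $p(\theta\mid z)$ with a finite output set. Our constructions are local mechanisms. Such a mechanism is $\varepsilon$-DP if $p(\theta\mid z)\le e^\varepsilon p(\theta\mid z')$ for all $\theta,z,z'$. We write

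$$p(\theta)=\sum_z\pi_zp(\theta\mid z),\qquad w(\theta,z)=p(\theta\mid z)-p(\theta).$$

### 2.2. Reconstruction Advantage and Composition

An auxiliary function $a$ splits $\mathcal Z$ into nonempty *classes* $\mathcal Z_x=a^{-1}(x)$. In each class we fix a most likely record and call it the *mode*. Set

$$k=\max_x|\mathcal Z_x|,\qquad V=\sum_x\max_{z\in\mathcal Z_x}\pi_z,\qquad \kappa_\pi=\sum_z\pi_z^2 .$$

Thus $V$ is the best probability of guessing the record from auxiliary knowledge alone.

**Definition 2.1 ($\eta$-RAD [1]).** Let $\ell$ be an error function and let $Z_0,Z_1\sim\pi$ be independent. The advantage of an attack $A$ is

$$\Pr_{\theta\sim\mathcal M(Z_1)}[\ell(Z_1,A(\theta,a(Z_1)))\le\eta]-\Pr_{\theta\sim\mathcal M(Z_0)}[\ell(Z_1,A(\theta,a(Z_1)))\le\eta].$$

We call the two terms the *success* and the *baseline*. Let $S^x(\tilde z)=\{z\in\mathcal Z_x:\ell(z,\tilde z)\le\eta\}$. Optimizing the guess for each pair $(\theta,x)$ gives the largest advantage [1, Section 4]:

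$$R_\eta(\mathcal M)=\sum_\theta\sum_x\max_{\tilde z\in\mathcal Z}\sum_{z\in S^x(\tilde z)}\pi_zw(\theta,z).\tag{1}$$

By *perfect reconstruction* we mean that a guess succeeds only if it equals the whole record. In this case (1) becomes

$$R(\mathcal M)=\sum_xR^x(\mathcal M),\qquad R^x(\mathcal M)=\sum_\theta\max_{z\in\mathcal Z_x}\pi_z\,w(\theta,z)_+ .\tag{2}$$

The positive part is justified as follows. With several classes, a guess from another class contributes zero. With one class, the maximum is already nonnegative because $\sum_z\pi_zw(\theta,z)=0$. We may therefore let attacks abstain when bounding $R$ from below.

We use three immediate facts.

- **(F1)** $R(\mathcal M)\le1-\kappa_\pi$, with equality if $\mathcal M$ publishes the record.
- **(F2)** Running $\mathcal M$ with probability $q$, and otherwise returning a new symbol $\bot$, multiplies $R$ by $q$.
- **(F3)** Changing every $p(\cdot\mid z)$ by at most $\xi$ in total variation changes $R_\eta$ by at most $2\xi$.

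**Definition 2.2 (RAD budget).** In a composition $\mathcal M=(\mathcal M_1,\dots,\mathcal M_T)$, round $t$ applies $\mathcal M_t(\cdot,\theta_{<t})$ to the record with fresh randomness. The composition has *budget $s$* if every transcript satisfies

$$\sum_tR_\eta\big(\mathcal M_t(\cdot,\theta_{<t})\big)\le s,$$

where each term is evaluated under the original prior $\pi$. It is *non-adaptive* if no round depends on earlier outputs.

For perfect reconstruction, let $\Phi_{\rm ad}(s)$ be the supremum of $R(\mathcal M)$ over all $T$ and all compositions of budget $s$. Let $\Phi_{\rm na}(s)$ be the same supremum over non-adaptive compositions.

## 3. Review of the Related Work

Earlier composition results either use worst-case parameters or concern special choices of prior and auxiliary knowledge.

**Composition through worst-case parameters.** Optimal composition is known for $(\varepsilon,\delta)$-DP [7], for DP with a total variation constraint [8], and for Bayes security [9]. Attack bounds such as [3–6] and the closed-form bounds of [1] are applied to composed privacy parameters. They do not take the exact RAD of each release as input.

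**Composition of prior-dependent leakage.** For a uniform prior on $m$ records without auxiliary knowledge, $\ln(1+mR)$ is the min-entropy capacity, or maximal leakage. Its subadditivity [10, 11] gives $R(\mathcal M)\le(e^{ms}-1)/m$. This is the closest earlier bound, and the product estimate in Step 2 of our upper bound adapts its proof idea. Kawamoto et al. [12] treat multiplicative $g$-leakage under general priors, which is a different quantity.

When $a(z)=z$, RAD is the total variation between the joint law and the product of its marginals [13, 14]. Alabdulmohsin [14] gives a chain rule for it in terms of posteriors, and Abin and Gohari [15] study subadditivity of mutual $f$-information. For general $a$, this total variation lies between $R$ and $kR$, so a standard hybrid argument gives a rule of order $ks$. We know of no earlier result that determines the worst case for general priors and auxiliary functions.

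**Failures of composition.** Cohen et al. [16, Appendix D] use two XOR shares to show that their related notion of Narcissus resiliency need not compose. Bai et al. [17] give mechanisms that leak nothing about a Pufferfish secret in one run but reveal it under repetition. Theorem 5.1 identifies exactly the finite threat models in which zero RAD is lost under composition.

**Tools.** Our constructions use randomized response [18], unary encoding [19] and intersection attacks [20]. What is new is how they are weighted to match an upper bound for each prior.

## 4. Reconstruction Advantage under Composition

Throughout this section we consider perfect reconstruction. We first prove an upper bound and then give three constructions that together match it.

Formula (2) divides the risk of a release among the classes. We track two numbers per class: the budget $d_x$ spent on it on average, and the most, $r_x$, that can be spent on it along one transcript. Without adaptivity they coincide. With adaptivity the whole budget can go to a class selected by earlier outputs.

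**Definition 4.1.** Let $0\le d_x\le r_x$ for all $x$. Write $d_z=d_{a(z)}$, $r_z=r_{a(z)}$ and $b_z=\min\{\pi_z,d_z\}$. The *depth* $j_x$ is the largest integer $j\ge1$ such that

$$\sum_{z\in\mathcal Z_x:\ \pi_z\le r_x/j}b_z\ \ge\ d_xe^{j}.\tag{3}$$

We set $j_x=0$ if $d_x=0$ or no such integer exists. The *identification* and *drift* terms are

$$I(d,r)=\sum_xd_xe^{j_x},\qquad J(d,r)=\min\Big\{\sum_zb_z,\ \sum_zd_z\min\{1,r_z/\pi_z\}\Big\}.$$

Finally,

$$\Psi(s)=\min\Big\{1-\kappa_\pi,\ \sup_{d\ge0,\ \sum_xd_x\le s}\big(I(d,r)+V\,J(d,r)\big)\Big\}.$$

Taking $r=d$ defines $\Psi_{\rm na}$, and taking $r_x=s$ for all $x$ defines $\Psi_{\rm ad}$.

Given a composition, let $Q$ be the law of the transcript when the record is redrawn from $\pi$ in every round. Put $g_{x,t}=R^x(\mathcal M_t(\cdot,\theta_{<t}))$.

**Theorem 4.2 (Composition bound).** *Let $0\le d_x\le r_x$. Suppose that, for every $x$, we have $\mathbb E_Q\sum_tg_{x,t}\le d_x$, and $\sum_tg_{x,t}\le r_x$ on every transcript. Then, for perfect reconstruction,*

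$$R(\mathcal M)\le2e\,I(d,r)+2V\,J(d,r)\qquad\text{and}\qquad R(\mathcal M)\le(1+V)\sum_zb_z .$$

*Proof.* All expectations are under $Q$. Define

$$F_{z,t}=\frac{p_t(\theta_t\mid z,\theta_{<t})}{\sum_{z'}\pi_{z'}p_t(\theta_t\mid z',\theta_{<t})},\qquad L_{z,t}=\prod_{u\le t}F_{z,u},\qquad D_{x,t}=\max_{z\in\mathcal Z_x}\pi_z(F_{z,t}-1)_+ .$$

Since $\pi$ has full support, $L_{z,t}$ is a martingale of mean one. Its final value $L_z=L_{z,T}$ is the density of $\mathcal M(z)$ with respect to $Q$. By construction,

$$\sum_z\pi_zF_{z,t}=1,\qquad \mathbb E[D_{x,t}\mid\theta_{<t}]=g_{x,t},\qquad \pi_z\mathbb E\big[|F_{z,t}-1|\ \big|\ \theta_{<t}\big]\le2g_{a(z),t}.\tag{4}$$

With $\bar L=\sum_z\pi_zL_z$, formula (2) gives

$$R(\mathcal M)=\sum_x\mathbb E\max_{z\in\mathcal Z_x}\pi_z(L_z-\bar L)_+\le\sum_x\mathbb E\max_{z\in\mathcal Z_x}\pi_z(L_z-1)_++V\,\mathbb E(1-\bar L)_+ .\tag{5}$$

*Step 1: a single record.* We have $(1-L_z)_+\le\min\{1,\sum_t(1-F_{z,t})_+\}$. Hence (4) implies

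$$\pi_z\mathbb E(L_z-1)_+=\pi_z\mathbb E(1-L_z)_+\le b_z,\qquad \mathbb E(1-\bar L)_+\le\sum_zb_z.\tag{6}$$

Replacing each maximum in (5) by a sum proves the second claim.

*Step 2: identification.* By (6), a class with $d_x=0$ contributes nothing to the sum on the right of (5). For any other class put $j=j_x+1$ and $\lambda=r_x/j$. Inequality (3) fails at $j$. By (6), the records with $\pi_z\le\lambda$ therefore contribute at most $d_xe^j$.

If $\pi_z>\lambda$, we use $F_{z,t}\le1+D_{x,t}/\pi_z$ and telescope:

$$\pi_z(L_z-1)_+\le\pi_z\Big(\prod_t\Big(1+\frac{D_{x,t}}{\pi_z}\Big)-1\Big)\le\sum_tD_{x,t}\prod_{u>t}\Big(1+\frac{D_{x,u}}\lambda\Big).$$

The right side does not depend on $z$. Each factor $(1+D_{x,u}/\lambda)e^{-g_{x,u}/\lambda}$ has conditional mean at most one, and $\sum_ug_{x,u}\le r_x$. Consequently,

$$\mathbb E\Big[\prod_{u>t}(1+D_{x,u}/\lambda)\ \Big|\ \theta_{\le t}\Big]\le e^{r_x/\lambda}=e^j .$$

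The maximum over these records thus also has mean at most $d_xe^j$. In total the class contributes at most $2e\,d_xe^{j_x}$.

*Step 3: drift.* Let

$$G_z=L_z-1-\sum_t(F_{z,t}-1)=\sum_t(L_{z,t-1}-1)(F_{z,t}-1).$$

By (4), $\bar L-1=\sum_z\pi_zG_z$. The first expression for $G_z$, with (4) and (6), gives $\pi_z\mathbb E|G_z|\le4d_z$. For the second expression, note that $|L_{z,t}-1|$ is a submartingale and that $g_{a(z),t}$ depends only on $\theta_{<t}$. Therefore

$$\pi_z\mathbb E|G_z|\le2\sum_t\mathbb E\big[|L_{z,t-1}-1|\,g_{a(z),t}\big]\le2\,\mathbb E\Big[|L_z-1|\sum_tg_{a(z),t}\Big]\le\frac{4r_zd_z}{\pi_z}.$$

It follows that

$$\mathbb E(1-\bar L)_+=\tfrac12\mathbb E|\bar L-1|\le2\sum_zd_z\min\{1,r_z/\pi_z\}.$$

Together with (6), this gives $\mathbb E(1-\bar L)_+\le2J(d,r)$. Substituting in (5) completes the proof. ∎

For non-adaptive releases, one can take $d_x=r_x=\sum_tR^x(\mathcal M_t)$. These numbers are already computed when each release is certified with (2).

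We now turn to lower bounds. The next lemma lets a release expose selected records at no cost for the others.

**Lemma 4.3 (Padding).** *Let $0\le c_z\le\pi_z$, not all zero, and let $H_z$ be output distributions. Put $q=\sum_zc_zH_z/\sum_zc_z$. The padded mechanism samples from $H_z$ with probability $c_z/\pi_z$ and from $q$ otherwise. It satisfies*

$$R\le\sum_x\sum_\theta\max_{z\in\mathcal Z_x}c_zH_z(\theta).$$

*Proof.* Its output marginal is $q$. Hence $\pi_zw(\theta,z)=c_z(H_z(\theta)-q(\theta))$, and (2) gives the claim. ∎

In the next three lemmas, $d\ge0$ is any vector with $\sum_xd_x\le s$. We write $\mathbf s$ for the vector with all entries equal to $s$.

**Lemma 4.4 (Identification).**

$$\Phi_{\rm na}(8s)\ge\frac{I(d,d)-5s}4,\qquad \Phi_{\rm ad}(9s)\ge\frac{I(d,\mathbf s)-5s}4 .$$

*Proof.* Let $r=d$ or $r=\mathbf s$, respectively. Classes of depth zero contribute at most $s$ to $I$. We may therefore assume that $T=\max_xj_x\ge1$, and we use only classes of positive depth.

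*A sieve for one class.* Write $j=j_x$ and $\lambda=r_x/j$. By (3), we can choose an inclusion-minimal set $A_x\subseteq\{z\in\mathcal Z_x:\pi_z\le\lambda\}$ with $\sum_{A_x}b_z\ge d_xe^j$. Minimality gives $\sum_{A_x}b_z\le d_x(e^j+1)$.

Every $z\in A_x$ satisfies $\pi_z/\lambda\le jb_z/d_x$. If $b_z=\pi_z$, this follows from $r_x\ge d_x$. If $b_z=d_x$, it follows from $\pi_z\le\lambda$. Thus

$$\sum_{z\in A_x}\pi_z/\lambda\le j(e^j+1).\tag{7}$$

Let $\nu$ be the law of a random set $S\subseteq A_x$ that contains each $z$ independently with probability $\rho_z=\pi_z/(8\lambda)$. For $z\in A_x$, let $H_z$ be the law of $S\cup\{z\}$. Then

$$\pi_zH_z(S)=8\lambda\,\nu(S)\mathbf 1[z\in S].$$

Pad with $c_z=\pi_z$ on $A_x$ and $c_z=0$ elsewhere. By Lemma 4.3, this mechanism has $R\le8\lambda$.

The sieve has $T$ independent rounds. Each runs this mechanism with probability $j/T$ and otherwise returns $\bot$. By (F2), a round costs at most $8r_x/T$.

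A binomial variable with integer mean has that mean as a median [21]. So at least $j$ sets are released with probability at least $1/2$. Condition on this event, and let the input be $z\in A_x$. All released sets contain $z$. By (7), the probability that they share another record is at most

$$\sum_{z'\in A_x}\rho_{z'}^{\,j}\le8^{-j}j(e^j+1)\le\tfrac12 .$$

The intersection of the released sets is therefore $\{z\}$ with probability at least $1/4$.

*Non-adaptive composition.* Run all sieves, at total cost at most $8s$. Given auxiliary value $x$, the attack guesses the only survivor of sieve $x$, and abstains if there is no unique survivor. Its success is at least $\frac14\sum_x\pi(A_x)\ge(I-s)/4$. Its baseline is at most $\sum_x\max_{A_x}\pi_z\le\sum_xd_x\le s$.

*Adaptive composition.* First run the padded mechanism in which $H_z$ is the point mass at $a(z)$, with $c_z=b_z$ on $\bigcup_xA_x$ and $c_z=0$ elsewhere. This costs at most $s$. Then run only the sieve of the reported class, at cost at most $8s$.

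A record $z\in A_x$ reports $x$ with probability at least $b_z/\pi_z$. Guessing the only survivor therefore has success at least $\frac14\sum_x\sum_{A_x}b_z\ge(I-s)/4$. The transcript determines at most one guess, whose prior mass is at most $s$. The baseline is thus at most $s$. ∎

The next construction leaves the output law of every mode equal to the marginal in each round. All of the attack's advantage is nevertheless obtained against the modes.

**Lemma 4.5 (Drift).** $\ \Phi_{\rm na}(2s)\ge e^{-2}\,V\big(J(d,d)/2-2s\big)$.

*Proof.* The modes contribute at most $s$ to either sum defining $J$. We may therefore assume that other records exist. Order these other records by non-increasing $d_z/\pi_z$.

Start with $u_z=-b_z$ on these records. Raise the coordinates continuously to $d_z$, one at a time in the chosen order, and stop when $\sum_zu_z=0$. This happens because the sum moves from a nonpositive to a nonnegative value. We obtain a pivot $z_0$ with $u_z=d_z$ before it and $u_z=-b_z$ after it. Put $u_z=0$ on the modes.

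For large $T$, consider the one-bit mechanism

$$p(1\mid z)=\frac{1+u_z/\pi_z}{T}.$$

It is well defined because $u_z\ge-\pi_z$. Its marginal is $p(1)=1/T$, so $\pi_z|w(\theta,z)|\le d_z/T$. Hence $T$ independent runs have budget $2s$.

The attack guesses the mode of the target's class if some output is $1$, and abstains otherwise. Its advantage is

$$V\Big(\sum_z\pi_z\Big(1-\frac{1+u_z/\pi_z}T\Big)^T-\Big(1-\frac1T\Big)^T\Big)\ \xrightarrow[T\to\infty]{}\ \frac Ve\sum_z\pi_z\varphi(u_z/\pi_z),$$

where $\varphi(t)=e^{-t}-1+t$ and we used $\sum_zu_z=0$.

We have $\varphi(t)\ge\min\{|t|,t^2\}/e$. For $t\le1$, this holds because $\varphi(t)/t^2=\int_0^1(1-v)e^{-tv}dv$ is decreasing and equals $1/e$ at $t=1$. For $t\ge1$ it follows from convexity. It remains to show that

$$U:=\sum_z\min\{|u_z|,u_z^2/\pi_z\}\ \ge\ J(d,d)/2-2s .$$

Suppose first that $d_{z_0}\le\pi_{z_0}$. Every later record then has $b_z=d_z$. So $|u_z|=d_z$ except possibly at the pivot and the modes, and

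$$U\ge\sum_zd_z\min\{1,d_z/\pi_z\}-2s\ge J(d,d)-2s.$$

Suppose instead that $d_{z_0}>\pi_{z_0}$. Every earlier record then contributes $d_z$, so $U\ge B:=\sum_{z\text{ before }z_0}d_z$. The sum of $b_z$ is at most $B$ before the pivot, and equals $B+u_{z_0}\le B+s$ after it. The pivot and the modes add at most $2s$. Hence $J(d,d)\le\sum_zb_z\le2U+3s$. ∎

**Lemma 4.6 (Adaptive drift).** *Let $K=\sum_zb_z\min\{1,s/\pi_z\}$. Then*

$$J(d,\mathbf s)\le J(d,d)+K,\qquad \Phi_{\rm ad}(3s)\ge V(K-2s)/4 .$$

*Proof.* Considering the cases $d_z\ge\pi_z$ and $d_z<\pi_z$ shows that

$$d_z\min\{1,s/\pi_z\}\le d_z\min\{1,d_z/\pi_z\}+b_z\min\{1,s/\pi_z\}.$$

This gives the first claim. For the second, assume $K>2s$.

Sort each class by non-increasing prior, with the mode first. Pair its positions either as $(2,3),(4,5),\dots$ or as $(3,4),(5,6),\dots$. Each position from the third onward is the later member of a pair in exactly one pairing. The first two positions contribute at most $2d_x$ to $K$. If we choose the better pairing in each class, the later members contribute at least $(K-2s)/2$ to $K$.

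For a pair with later member $z'$, give both members the values $c_z=b_{z'}$ and $u_z=\min\{\pi_{z'},s\}$. Give them opposite signs $\sigma_z\in\{\pm1\}$. Unpaired records have $c_z=u_z=0$ and an arbitrary sign.

Round one is the padded mechanism in which $H_z$ is the point mass at $(a(z),\sigma_z)$. It costs at most $2s$, and its padding law satisfies $q(x,+1)=q(x,-1)$. After output $(x,\sigma)$, round two releases a bit with

$$p(1\mid z)=\tfrac12\big(1+\mathbf 1[a(z)=x]\,\sigma\sigma_zu_z/\pi_z\big).$$

Under $\pi$ this kernel has marginal $1/2$, so it costs at most $s$.

In the composition, the padding contributes nothing to the bias of the bit, because $q$ is symmetric in the sign. Thus

$$\Pr[\theta_2=1]-\tfrac12=\tfrac12\sum_z\frac{c_zu_z}{\pi_z}\ge\frac{K-2s}4 .$$

Each mode produces a fair bit. Guessing the mode when $\theta_2=0$, and abstaining otherwise, has advantage at least $V(K-2s)/4$. ∎

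Combining these lemmas gives our main result.

**Theorem 4.7 (Worst-case composition).** *For perfect reconstruction, every finite prior, every auxiliary function and every $s>0$,*

$$\frac1{25}\,\Psi(s/9)\ \le\ \Phi(s)\ \le\ 6\,\Psi(s).$$

*This holds both for $(\Phi_{\rm na},\Psi_{\rm na})$ and for $(\Phi_{\rm ad},\Psi_{\rm ad})$.*

*Proof.* For the upper bound, set $d_x=\mathbb E_Q\sum_tg_{x,t}$, so that $\sum_xd_x\le s$. Apply Theorem 4.2 with $r=d$ or $r=\mathbf s$, and use (F1) and $2e<6$.

For the lower bound, put $\gamma=\Phi(9s)$. We show that $\Psi(s)\le25\gamma$. By (F1) and (F2), publishing the record with a suitable probability gives $\gamma\ge\min\{9s,1-\kappa_\pi\}$. If $9s\ge1-\kappa_\pi$, we are done.

Otherwise $s\le\gamma/9$. For every admissible $d$, Lemmas 4.4 and 4.5 give

$$I(d,r)\le4\gamma+5s,\qquad VJ(d,d)\le2e^2\gamma+4s .$$

In the adaptive case, Lemma 4.6 adds at most $VK\le4\gamma+2s$ to the drift term. In both cases,

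$$I(d,r)+VJ(d,r)\le(8+2e^2+11/9)\gamma<25\gamma.\qquad∎$$

**Remark 4.8.** In every construction, the cost limit of each round is fixed in advance. Theorem 4.7 therefore also holds when adaptively chosen budgets are disallowed.

It also holds when each round must be pure DP. Replace each output, with probability $\xi$, by a uniform symbol of that round's output set. The round becomes $\varepsilon$-DP for some finite $\varepsilon$, and its RAD does not increase. By (F3), the RAD of a $T$-round composition changes by at most $2T\xi$, which vanishes as $\xi\to0$.

**Remark 4.9.** Without auxiliary knowledge there is one class, and Theorem 4.2 applies to adaptive compositions with $d=r=s$. Hence $\Phi_{\rm ad}(s)\le6\Psi_{\rm na}(s)$. In that setting adaptivity affects only the constants.

## 5. $\eta$-RAD Composition under General Error Functions

Under perfect reconstruction, zero RAD means that the output is independent of the record. Other error functions can overlook some kinds of dependence. We now decide when repetition exposes such dependence.

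Let $\mathcal N$ be the linear space of functions $v:\mathcal Z\to\mathbb R$ such that $\mathbb E_\pi v=0$ and, for every $x$, the sum $\sum_{z\in S^x(\tilde z)}\pi_zv(z)$ does not depend on $\tilde z$.

**Theorem 5.1 (Dichotomy).** *Fix a finite threat model $(\pi,a,\ell,\eta)$.*

1. *If $v^2-\mathbb E_\pi v^2\in\mathcal N$ for all $v\in\mathcal N$, then every composition of budget $s$, adaptive or not, satisfies $R_\eta\le Cs$. The constant $C$ depends only on the threat model.*
2. *Otherwise, for every $\varepsilon>0$, some one-bit $\varepsilon$-DP mechanism has $R_\eta=0$ while two independent runs of it have $R_\eta>0$.*

*Proof.* For $v$ of mean zero, define

$$\psi(v)=\sum_x\Big(\max_{\tilde z}\sum_{z\in S^x(\tilde z)}\pi_zv(z)-\frac1{|\mathcal Z|}\sum_{\tilde z}\sum_{z\in S^x(\tilde z)}\pi_zv(z)\Big).$$

This function is continuous, nonnegative and positively homogeneous. It vanishes exactly on $\mathcal N$ and is unchanged by adding an element of $\mathcal N$. Since $\sum_\theta w(\theta,\cdot)=0$, formula (1) reads

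$$R_\eta(\mathcal M)=\sum_\theta\psi(w(\theta,\cdot)).\tag{8}$$

*Case 2.* Choose $v\in\mathcal N$ that violates the condition, scaled so that $|v|\le\tanh(\varepsilon/2)$. The mechanism $p(\pm\mid z)=(1\pm v(z))/2$ is $\varepsilon$-DP. It has $w=\pm v/2\in\mathcal N$, so its RAD is zero. For two runs, the output $(+,-)$ has $w=-(v^2-\mathbb E_\pi v^2)/4\notin\mathcal N$. By (8), the RAD is positive.

*Case 1.* The span of $\mathcal N$ and the constants is closed under squares, and hence under products. Since $\mathcal Z$ is finite, this algebra consists of the functions that are constant on the blocks of some partition.

Let $\Pi$ denote $\pi$-weighted averaging over blocks. For $v$ of mean zero, $\Pi v\in\mathcal N$. On $\ker\Pi$, the function $\psi$ vanishes only at zero. By compactness there is $c>0$ such that

$$\psi(v)=\psi(v-\Pi v)\ge c\,\|v-\Pi v\|_\infty .$$

In every round, replace the kernel $p(\theta\mid\cdot)$ by $\Pi p(\theta\mid\cdot)$. The difference is $w-\Pi w$. By (8), each conditional output law moves in total variation by at most $1/(2c)$ times the RAD of that round. Coupling round by round, the transcript law of each record moves by at most $s/(2c)$.

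The modified composition has likelihoods that are constant on blocks, so its RAD is zero. By (F3), the original composition has RAD at most $s/c$. ∎

**Example 5.2 (Approximate reconstruction).** One setting of the Adult experiment in [1, Section 7] has $\mathcal Z=\{0,\dots,100\}$, a uniform prior, no auxiliary knowledge and $\eta=40$. Take $\ell(z,z')=|z-z'|$.

Let $v=1$ on $\{0,\dots,9\}\cup\{81,\dots,90\}$, let $v=-1$ on $\{10,\dots,19\}\cup\{91,\dots,100\}$, and let $v=0$ elsewhere. For each $0\le i\le19$, every success set contains exactly one of $i$ and $i+81$. Hence $v\in\mathcal N$.

With $\beta=\tanh(\varepsilon/2)$, the $\varepsilon$-DP mechanism $p(\pm\mid z)=(1\pm\beta v(z))/2$ has zero RAD. Run it twice, and guess $40$ if the outputs differ and $0$ otherwise. The two success sets differ by $\{41,\dots,80\}$. On those records, the outputs differ with probability $20\beta^2/101$ above the marginal. The advantage is therefore $800\beta^2/101^2\approx0.078\,\beta^2$.

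**Example 5.3 (Attribute inference).** Let $z=(x,y)$ have prior $\mu_xp_y$, with $a(z)=x$ taking at least two values. Let a guess succeed whenever its $y$-coordinate is correct. RAD is then the attribute advantage of [22], as adapted in [1].

Choose a nonzero vector $c$ with $\sum_x\mu_xc_x=0$. Then $v(x,y)=c_x/p_y$ lies in $\mathcal N$. However,

$$p_y\big(v(x,y)^2-\mathbb E_\pi v^2\big)=c_x^2/p_y-p_y\,\mathbb E_\pi v^2$$

is strictly decreasing in $p_y$. Case 2 therefore applies whenever $p$ is not uniform.

## 6. RAD for Budget Accounting

We return to perfect reconstruction. A practitioner may prefer to multiply the sum of the certified risks by a fixed factor. The smallest valid factors are

$$C_{\rm na}=\sup_{s>0}\Phi_{\rm na}(s)/s,\qquad C_{\rm ad}=\sup_{s>0}\Phi_{\rm ad}(s)/s .$$

To describe them, we measure how flat the prior can be within a class:

$$h=\max_z\ \frac1{\pi_z}\sum_{z':\ a(z')=a(z),\ \pi_{z'}\le\pi_z}\pi_{z'}\ \in[1,k].$$

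**Corollary 6.1 (Best non-adaptive linear rule).** *For perfect reconstruction, every finite prior and every auxiliary function,*

$$C_{\rm na}=\Theta\Big(Vk+\frac h{1+\ln h}\Big),$$

*with universal implied constants.*

*Proof.* Take $r=d$. If $j=j_x\ge1$, then (3) gives $d_xe^j\le hd_x/j$, that is, $je^j\le h$. The function $h/(1+\ln h)$ is increasing on $[1,\infty)$, and $1+\ln j\le j$. Hence $e^j\le2h/(1+\ln h)$, which also holds for $j=0$. Since $J\le ks$, Theorem 4.2 gives the upper bound.

For the lower bound, (F1) and (F2) give $C_{\rm na}\ge1$. Lemmas 4.4 and 4.5 then show that $I(d,d)/s$ and $VJ(d,d)/s$ are $O(C_{\rm na})$ for every $s$ and every admissible $d$. We make two choices.

First, let $s$ be a median of the prior masses in a largest class, and assign the whole budget to that class. At least $k/2$ of its records have $\pi_z\ge s$, and at least $k/2$ have $\pi_z\le s$. Thus $J\ge ks/2$.

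Second, assume $h\ge e$, since otherwise the remaining term is bounded. Let $z$ attain $h$, and let $j$ be the largest integer with $je^j\le h$. Assign the whole budget $s=j\pi_z$ to the class of $z$. Then (3) holds at $j$, so

$$I/s\ge e^j>\frac h{e(j+1)}\ge\frac h{e(1+\ln h)}.\qquad∎$$

With many auxiliary values, adaptivity removes the dependence on $h$.

**Proposition 6.2 (Best adaptive linear rule).** *For perfect reconstruction, $C_{\rm ad}\le(1+V)k$ always holds. Let $\pi_{(x,y)}=p_y/N$ on $[N]\times[k]$, for a fixed $p$ of full support, and let $a(x,y)=x$. Then $C_{\rm ad}\to(1+V)k$ as $N\to\infty$, where $V=\max_yp_y$.*

*Proof.* The upper bound is the second inequality of Theorem 4.2, since $\sum_zb_z\le ks$.

For the lower bound, select $N_0=\lceil\sqrt N\rceil$ classes and put $\alpha=N_0p_{\min}/N$. Round one is the padded mechanism that reports the class, with $c_z=p_{\min}/N$ on the selected classes and $c_z=0$ elsewhere. It costs at most $\alpha$. After output $x$, round two publishes $z$ if $a(z)=x$ and returns $\bot$ otherwise. By (2), it costs at most $2/N$.

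In the composition, the record is published with probability $P\ge k\alpha$. Guessing a published record yields advantage at least $P-1/N$. On output $\bot$, the attack guesses the mode in every unselected class and abstains in the others. These modes always produce $\bot$, so they add $(1-N_0/N)VP$. Therefore

$$C_{\rm ad}\ge\frac{k\alpha\big(1+(1-N_0/N)V\big)-1/N}{\alpha+2/N}\ \longrightarrow\ (1+V)k.\qquad∎$$

For a uniform secret with $k\ge2$ values, the best factor is thus $\Theta(k/\log k)$ without adaptivity and tends to $k+1$ with it. The next two examples show the effect of a skewed prior.

**Example 6.3 (Two releases at a fixed $\varepsilon$).** Assume no auxiliary knowledge. Give one record mass $1/2$ and each of $2N$ others mass $1/(4N)$. Let $\beta=\tanh(\varepsilon/2)$. The mechanism returns a fair bit on the mode. It returns $1$ with probability $(1+\beta)/2$ on half of the other records, and with probability $(1-\beta)/2$ on the rest.

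This mechanism is $\varepsilon$-DP and has $R=\beta/(4N)$. In two runs, the outputs differ with probability $1/2$ on the mode and $1/2-\beta^2/4$ overall. Guessing the mode on this event gives advantage $\beta^2/8$, however large $N$ is.

**Example 6.4 (Geometric prior).** Let $\pi_i\propto2^{-i}$ on $[m]$, without auxiliary knowledge. Since $h<e$, the depth is zero whenever $r=d$.

Take $d=s$ with $2^{-m/2}/9\le s\le1/2$. The first sum in $J$ is $\Theta(s\log(1/s))$. The second is at least $s$ times the number of records of mass at most $s$, and hence at least $s(\log_2(1/s)-O(1))$. Theorem 4.7 and Remark 4.9 give

$$\Phi_{\rm na}(s),\ \Phi_{\rm ad}(s)=\Theta\big(s\log(1/s)\big)\qquad\text{for }2^{-m/2}\le s\le1/2 .$$

Here the growth beyond linear comes entirely from baseline drift.

## 7. Conclusion

The exact RAD bound of [1] can be given a composition rule for perfect reconstruction on finite domains. For every prior and auxiliary function, our rule is the best one based on the total budget, up to universal constants in the budget and the risk. For other error functions, Theorem 5.1 decides whether small individual risks imply a small total risk at all.

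Two questions remain open. First, we have not found the exact curve. Because $\Psi$ can grow exponentially in $s$, the factor $9$ in the budget may correspond to more than a constant factor in the risk. Second, our general lower bounds let the number of releases and their privacy parameters grow, so sharper rules may exist when these are also fixed.
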